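# On strong convergence of the two-tower model without overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for the two-tower model usually measure error under the law of the logged user–item pairs, yet a recommender must score pairs that are never logged. We prove that for almost every pair of true towers, in the sense of Gaussian perturbations, the logged error controls the error on unlogged pairs, even when the logged pairs form a null set. Suppose that the logging law is connected, that its conditional expectation operator is compact, and that its conditional laws are dominated by finite-dimensional compact families of atomless measures. Then every bounded two-tower predictor with the true embedding dimension $p$ has $L^2$ error, under any joint law with the same marginals, at most a constant times its logged error. The constant depends on the logging law, the true towers and the bound. For Hölder towers, the rate governed by the larger intrinsic dimension therefore holds without overlap. We also treat deterministic logging policies under a non-atomicity and a pairwise density condition. There, $p+1$ policies identify almost every model and give the same rate in probability, while $p$ policies do not identify it among measurable towers. The main step is a generic rigidity theorem for low-rank kernels on measure spaces.

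**Keywords:** Extrapolation, Generic rigidity, Matrix completion, Recommender system, Two-tower model

## 1 Introduction

The two-tower model predicts a rating by the inner product of a user embedding and an item embedding (Yi et al., 2019). Anonymous (n.d.), building on Nakada and Imaizumi (2020), studied its statistical behavior. For $\beta$-smooth towers and $N$ ratings, they obtain squared error $N^{-2\beta/(2\beta+d)}$ up to logarithms, where $d$ is the larger of the two intrinsic dimensions. The error is measured under the law $\mu$ of the observed pairs.

Such a bound does not yet show that the resulting recommendations are good. Logged data come from an earlier system that showed each user a small part of the catalog, and the best items may lie elsewhere. The usual remedy is an overlap assumption, under which every relevant pair has some chance of being logged. This assumption often fails in practice (Sachdeva et al., 2020). With deterministic logging, $\mu$ can even be singular with respect to the product of its marginals. The question is whether the inner-product structure can replace overlap.

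Three lines of work bear on this question. For additive models $f(x)+g(y)$, extrapolation is a linear problem governed by a spectral gap (Breiman and Friedman, 1985; Dong and Ma, 2022). For bilinear models, the extrapolation bounds known to us require the training law to dominate product measures on overlapping blocks (Netanyahu et al., 2023; Simchowitz et al., 2023; see also Jung et al., 2026). Covariance recovery from fragments similarly uses a fully observed band (Descary and Panaretos, 2019). The block results give explicit constants, and Simchowitz et al. allow infinite rank, but they do not apply when no block is observed. Finally, rigidity theory studies which finite patterns determine a generic low-rank matrix (Singer and Cucuringu, 2010; Király et al., 2015; Pimentel-Alarcón et al., 2016). Garamvölgyi et al. (2025) proved that sufficiently high vertex connectivity is enough. These theorems concern exact data on finite patterns and give no error bound over a nonparametric class.

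The main contribution of this paper is to remove the need for observed blocks. For connected designs satisfying a compactness and a regularity condition (Assumption B), and for almost every true model $R^*$, we prove

$$\sup_{\nu}\|R-R^*\|_{L^2(\nu)}\le C\,\|R-R^*\|_{L^2(\mu)}.$$

Here $\nu$ ranges over all joint laws with the marginals of $\mu$, and $R$ is any predictor with uniformly bounded measurable towers of the true dimension $p$. No power or logarithm is lost. The inequality holds, for example, when each user is only shown items on an arbitrarily short curve, and no two users have more than one possible item in common. Under the weaker Assumption A, which covers $p+1$ sufficiently diverse deterministic policies, we prove identification and a version of the inequality in probability for compact classes of towers. The constants depend on the design and the true model, and are not explicit.

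Section 1.1 fixes notation, and Section 2 describes the model and the designs. Section 3 states the results on identification and strong convergence. Section 4 gives examples and counterexamples, and Section 5 is a summary. The proofs are in the supplement following the references.

### 1.1 Notations and definitions

User and item features lie in $\mathcal X=[0,1]^{D_u}$ and $\mathcal Y=[0,1]^{D_i}$. The *design* $\mu$ is the law of a logged pair $(X,Y)$, with marginals $\mu_u$ and $\mu_i$. Let $\Pi$ be the set of all laws with these marginals, and put

$$\|R\|_\Pi=\sup_{\nu\in\Pi}\|R\|_{L^2(\nu)}.$$

The set $\Pi$ contains $\mu_u\otimes\mu_i$ and every measure-preserving deterministic assignment of items to users.

The Euclidean norm is $|\cdot|$. The Hölder ball $\mathcal H(\beta,M)$ on a cube consists of the functions whose derivatives of order less than $\beta$ are bounded by $M$, those of order $\lceil\beta\rceil-1$ being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$. A family of probability measures on a cube is *regular* if its members are atomless and, in the Wasserstein distance $W_1$, it is compact and has finite upper Minkowski dimension.

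A statement holds for *almost every model* if it holds with probability one whenever the $2p$ coordinates of the true towers are independent Gaussian processes with Hölder continuous paths and full support in the space of continuous functions. The means are arbitrary, and the design is fixed in advance. This is a variant of the notion of Phelps (1978). For instance, start from any Hölder towers and add to each coordinate an independent copy of $\tau\sum_\alpha\gamma_\alpha x^\alpha/\alpha!$, where the $\gamma_\alpha$ are independent standard normal variables. This perturbation is infinitely smooth, and $\tau>0$ may be arbitrarily small.

## 2 Two-tower model

A two-tower predictor of dimension $p$ is

$$R(x,y)=\langle f(x),g(y)\rangle,\qquad f:\mathcal X\to\mathbb R^p,\quad g:\mathcal Y\to\mathbb R^p.$$

It is unchanged by a change of basis $(f,g)\mapsto(A^{-\top}f,Ag)$. Let $\mathcal R_M$ be the class of such predictors with measurable towers whose coordinates are bounded by $M$. We observe $N$ independent copies of $(X,Y,r)$, where

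$$r=R^*(X,Y)+\varepsilon,\qquad R^*=\langle f^*,g^*\rangle,$$

and the noise is bounded with $\mathbb E[\varepsilon\mid X,Y]=0$.

A *slate* is a random vector $\omega=(X,Y_0,\dots,Y_p)$ such that $(X,Y_0)\sim\mu$ and the law of $\omega$ is invariant under permutations of the items. It represents $p+1$ items that the same user could have been shown. Slates are used only in the analysis and need not be observed.

**Assumption A.** The measure $\mu_i$ and almost all conditional laws of $X$ given $Y$ are atomless. There is a slate such that:

1. the operator $Kb(y)=\mathbb E[b(Y_1)\mid Y_0=y]$ is compact on $L^2(\mu_i)$;
2. every measurable $b$ with $b(Y_0)=b(Y_1)$ almost surely is constant $\mu_i$-almost everywhere.

**Assumption B.**

1. The operator $Tb(x)=\mathbb E[b(Y)\mid X=x]$ is compact from $L^2(\mu_i)$ to $L^2(\mu_u)$.
2. The design is *connected*: if $a(X)=b(Y)$ almost surely, then both sides are almost surely constant.
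3. There are a constant $C_\mu$ and a regular family on each cube such that almost every conditional law, of $X$ given $Y$ or of $Y$ given $X$, is at most $C_\mu$ times a member of the corresponding family.

Assumption B implies Assumption A. Indeed, draw the items independently given $X$. Then $K=T^*T$, and $b(Y_0)=b(Y_1)$ forces $b(Y)$ to be a function of $X$.

Assumption B holds for every connected design with atomless marginals and a bounded density with respect to $\mu_u\otimes\mu_i$. No lower bound on the density is needed. Section 4 shows that it also holds for singular designs.

## 3 Statistical guarantees

### 3.1 Identification

We begin with the general position properties of the true towers.

**Lemma 1.** *Under Assumption A, almost every model satisfies (a) and (b). Under Assumption B, it also satisfies (c).*

*(a) Almost surely, any $p$ of the vectors $g^*(Y_0),\dots,g^*(Y_p)$ are linearly independent.*

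*(b) For almost every $y$, $\mathbb P(\langle v,f^*(X)\rangle=0\mid Y=y)=0$ for all $v\ne0$.*

*(c) For some $c>0$, almost surely $\mathbb E[f^*f^{*\top}\mid Y]\succeq cI$ and $\mathbb E[g^*g^{*\top}\mid X]\succeq cI$.*

Lemma 1 allows either tower to be recovered when the other is known. The next theorem recovers both at once.

**Theorem 1.** *Under Assumption A, almost every model has the following properties.*

*(a) If measurable $\mathbb R^p$-valued towers satisfy $\langle f,g\rangle=R^*$ $\mu$-almost everywhere, then there is an invertible matrix $A$ such that $f=A^{-\top}f^*$ and $g=Ag^*$ almost everywhere under the respective marginals. In particular, $\|\langle f,g\rangle-R^*\|_\Pi=0$.*

*(b) If measurable $a,b$ satisfy $\langle a(X),g^*(Y)\rangle+\langle f^*(X),b(Y)\rangle=0$ almost surely, then $a=-A^\top f^*$ and $b=Ag^*$ almost everywhere for some matrix $A$.*

In the language of rigidity theory, these are global and infinitesimal rigidity. The competing towers need not be continuous, bounded or generic.

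The guiding idea comes from the use of Sard's theorem by Connelly (2005) and from its infinite-dimensional form (Smale, 1965): a competitor that exists for a generic model should survive most perturbations of that model. We have no smooth manifold of competitors to which these theorems could be applied. Instead, we prove a covering estimate for competitors under convergence in probability.

### 3.2 Strong convergence

Our main result is a stable form of Theorem 1.

**Theorem 2.** *Under Assumption B, for almost every model and every $M$, there is a finite $C=C(\mu,f^*,g^*,M)$ such that*

$$\|R-R^*\|_\Pi\le C\,\|R-R^*\|_{L^2(\mu)}\qquad\text{for all }R\in\mathcal R_M.$$

*Moreover, one constant works for all true towers in a sup-norm neighborhood of $(f^*,g^*)$.*

The inequality therefore holds on an open dense set of continuous towers. It is deterministic, so it applies however $R$ was trained. In particular, the neural estimator of Anonymous (n.d.) has bounded towers of the true dimension. Under the hypotheses of Theorem 2, each of its $L^2(\mu)$ guarantees also holds under every $\nu\in\Pi$, with the same probability and the same rate.

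Under Assumption A alone, the rate is preserved outside an arbitrarily small fraction of pairs.

**Theorem 3.** *Under Assumption A, the following holds for almost every model. Let $\mathcal C$ be a sup-norm compact set of pairs of continuous $\mathbb R^p$-valued towers. For every $\eta>0$ there is a finite $C$ such that every predictor $R$ with towers in $\mathcal C$ satisfies*

$$\sup_{\nu\in\Pi}\nu\Big(|R-R^*|>C\|R-R^*\|_{L^2(\mu)}\Big)\le\eta.$$

Both theorems require the correct embedding dimension, which can be learned from the logs. Suppose that $p\le\bar p$ for a known $\bar p$, and that each marginal support can be covered by $O(h^{-d})$ cubes of side $h$. This holds for every $d$ exceeding both upper Minkowski dimensions. For compact smooth manifolds it holds with $d$ equal to the larger dimension. Put

$$\epsilon_N=(\log N/N)^{\beta/(2\beta+d)}.$$

On each cube, take a smallest $\epsilon_N$-net of $\mathcal H(\beta,M)$, contained in that ball, for the sup norm on the marginal support. For $q\le\bar p$, let $\hat R_q$ minimize the empirical mean squared error $L_N$ over $q$-dimensional towers with coordinates in these nets. Let $\hat R=\hat R_{\hat q}$, where $\hat q$ minimizes $L_N(\hat R_q)+q/\log N$.

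**Theorem 4.** *In this setting, the following holds for almost every model whose coordinates lie in $\mathcal H(\beta,M)$.*

*(a) Under Assumption B,*

$$\mathbb E\|\hat R-R^*\|_\Pi^2=O\big((\log N/N)^{2\beta/(2\beta+d)}\big).$$

*(b) Under Assumption A, $(\hat R-R^*)(X',Y')=O_p(\epsilon_N)$ for a test pair $(X',Y')\sim\nu$ independent of the data, uniformly in $\nu\in\Pi$.*

*(c) For $L\ge1$, let $\Pi_L$ be the set of joint laws with user marginal $\mu_u$ and item marginal at most $L\mu_i$. Let $\hat\nu$ maximize $\int\hat R\,d\nu$ over $\Pi_L$. Under Assumption B,*

$$\max_{\nu\in\Pi_L}\int R^*d\nu-\mathbb E\int R^*d\hat\nu=O(\sqrt L\,\epsilon_N).$$

Up to the logarithm, the rate in (a) is the optimal rate for a single $\beta$-smooth function of $d$ variables (Stone, 1982). Part (c) gives convergence in value to the optimal recommender under a cap on the total exposure of items. That recommender may use only pairs that have no chance of appearing in the logs.

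## 4 Examples

### 4.1 Exploration along a curve

Let users and items lie on the torus $\mathbb T^d$, smoothly embedded in a cube, with $d\ge2$. Let $X$ be uniform and put

$$Y=X+V,\qquad V=(S,S^2,\dots,S^d),$$

where $S$ is independent of $X$ and uniform on $[0,\tau]$, with $0<\tau\le1/3$.

The operator $T$ is a Fourier multiplier. Its multipliers tend to zero by van der Corput's lemma, so it is compact. They have modulus less than one at nonzero frequencies, so the design is connected. The conditional laws are translates of the laws of $V$ and $-V$, and these form regular families. Thus Assumption B holds, and Theorems 1–4 apply for every $p$.

The logged pairs form a set of dimension $d+1$ in a space of dimension $2d$. Two distinct users have at most one possible item in common, because $s-s'\ne0$ and $s^2-s'^2$ determine $(s,s')$. The support therefore contains no $2\times2$ block.

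### 4.2 Deterministic policies

Let $Y=\pi_J(X)$, where $\pi_1,\dots,\pi_k$ are deterministic policies and $J$ is uniform and independent of $X$. Assume the non-atomicity conditions of Assumption A. Assume also that for $j\ne l$ the pair $(\pi_j(X),\pi_l(X))$ has a positive, square-integrable density with respect to $\mu_i\otimes\mu_i$. An example is $\pi_j(x_1,x_2)=x_1+jx_2\in\mathbb T$, with $X$ uniform on $\mathbb T^2$.

If $k\ge p+1$, form a slate by sampling policies without replacement. Then $K$ is Hilbert–Schmidt with a positive kernel, so Assumption A holds. Theorems 1, 3 and 4(b) apply.

If $k\le p$, the conclusion of Theorem 1(a) fails for almost every model. Let $g$ be an independent copy of $g^*$, which almost surely is not of the form $Ag^*$. For almost every $x$, the points $\pi_j(x)$ are distinct and the vectors $g(\pi_j(x))$ are linearly independent. Hence the equations $\langle f(x),g(\pi_j(x))\rangle=R^*(x,\pi_j(x))$ have a measurable solution $f$.

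The threshold for identification among measurable towers is thus exactly $p+1$ policies. This matches the number of entries per column in Pimentel-Alarcón et al. (2016). In the torus example the maximal correlation of $X$ and $Y$ is $k^{-1/2}$. Taking $2\le k\le p$ shows that a spectral gap, which suffices for additive models, does not suffice for Theorem 1.

### 4.3 Role of the other conditions

If the design is not connected, there are sets $U,V$ with $1_U(X)=1_V(Y)$ almost surely and $0<\mu_u(U)<1$. Reversing the sign of $f^*$ on $U$ and of $g^*$ on $V$ preserves all logged ratings, but reverses the sign of $R^*$ on $U\times V^c$.

Next suppose that $\mu(U\times V)=0$ for some open sets of positive marginal measure. Append to the towers smooth bumps supported in $U$ and $V$. This changes no logged rating, so the fitted dimension cannot be allowed to exceed the true one. Placing the bumps in the last coordinate of the true towers shows that "almost every model" cannot be replaced by "every model."

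## 5 Summary

For almost every two-tower model, connectivity together with the compactness and regularity in Assumption B can replace overlap, at no cost in the rate. Under the weaker Assumption A, the model is still identified and the rate holds in probability. These results require an exact finite embedding dimension and atomless feature laws, so they do not cover purely one-hot inputs. Explicit constants, efficient optimization, and mean-square bounds for $p+1$ deterministic policies are not addressed.

## References

Aldous, D. J. and Eagleson, G. K. (1978). On mixing and stability of limit theorems. *Annals of Probability*, 6(2):325–331.

Anonymous (n.d.). On strong convergence of the two-tower model for recommender system. Manuscript under double-blind review.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association*, 80(391):580–598.

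Connelly, R. (2005). Generic global rigidity. *Discrete & Computational Geometry*, 33(4):549–563.

Descary, M.-H. and Panaretos, V. M. (2019). Recovering covariance from functional fragments. *Biometrika*, 106(1):145–160.

Dong, K. and Ma, T. (2022). First steps toward understanding the extrapolation of nonlinear models to unseen domains. arXiv:2211.11719.

Garamvölgyi, D., Jackson, B., Jordán, T., and Villányi, S. (2025). Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Jung, W., Sangeetha, S. V., Xu, C., Gupta, A., Itkina, M., Kousik, S., and Nishimura, H. (2026). Bilinear flow policy: Distributional extrapolation for goal-conditioned visuomotor imitation. arXiv:2610.05765.

Király, F. J., Theran, L., and Tomioka, R. (2015). The algebraic combinatorial approach for low-rank matrix completion. *Journal of Machine Learning Research*, 16:1391–1436.

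Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research*, 21(174):1–38.

Netanyahu, A., Gupta, A., Simchowitz, M., Zhang, K., and Agrawal, P. (2023). Learning to extrapolate: A transductive approach. arXiv:2304.14329.

Phelps, R. R. (1978). Gaussian null sets and differentiability of Lipschitz map on Banach spaces. *Pacific Journal of Mathematics*, 77(2):523–531.

Pimentel-Alarcón, D. L., Boston, N., and Nowak, R. D. (2016). A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE Journal of Selected Topics in Signal Processing*, 10(4):623–636.

Sachdeva, N., Su, Y., and Joachims, T. (2020). Off-policy bandits with deficient support. In *Proceedings of the 26th ACM SIGKDD Conference*.

Sauer, T., Yorke, J. A., and Casdagli, M. (1991). Embedology. *Journal of Statistical Physics*, 65:579–616.

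Simchowitz, M., Gupta, A., and Zhang, K. (2023). Tackling combinatorial distribution shift: A matrix completion perspective. arXiv:2307.06457.

Singer, A. and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 31(4):1621–1641.

Smale, S. (1965). An infinite dimensional version of Sard's theorem. *American Journal of Mathematics*, 87(4):861–866.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10(4):1040–1053.

Yi, X., Yang, J., Hong, L., Cheng, D. Z., Heldt, L., Kumthekar, A., Zhao, Z., Wei, L., and Chi, E. (2019). Sampling-bias-corrected neural modeling for large corpus item recommendations. In *Proceedings of the 13th ACM Conference on Recommender Systems*, pages 269–277.

# Supplement: proofs

Assumption A is in force throughout, and identities between random variables hold almost surely. If $0<\mu_i(I_n)\to0$, then $1_{I_n}/\sqrt{\mu_i(I_n)}$ tends weakly to zero. Compactness of $K$ therefore gives

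$$\mathbb P(Y_0\in I,\ Y_1\in I)=o(\mu_i(I))\quad\text{uniformly as }\mu_i(I)\to0.\tag{1}$$

## S1 Proof of Lemma 1

**(a)** The items of a slate are distinct. Otherwise $\mathbb P(Y_1=Y_0\mid Y_0)$ is bounded below by a positive constant on a set of positive measure, and small subsets of that set contradict (1). The values of a Gaussian process of full support at distinct points have a joint density. Now apply Fubini's theorem.

**(b), (c)** We use a net argument in the style of Sauer et al. (1991). We claim that for any regular family $\Lambda$, almost surely

$$\lambda(\langle v,f^*\rangle=0)=0\quad\text{for all }\lambda\in\Lambda\text{ and }|v|=1.\tag{2}$$

Fix $\gamma,L,\kappa\in\mathbb Q_{>0}$. It suffices to show that the following event is null: $f^*$ is bounded by $L$, is $\gamma$-Hölder with constant $L$, and has $\lambda(\langle v,f^*\rangle=0)\ge2\kappa$ for some $(\lambda,v)$.

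Take a $\delta$-net of the unit sphere and a $\kappa\delta^{1/\gamma}$-net of $\Lambda$. Their product has $O(\delta^{-s})$ points for some $s$. On the event in question, an optimal coupling and Markov's inequality give a net point with

$$\lambda'(|\langle v',f^*\rangle|\le2L\delta)\ge\kappa.\tag{3}$$

Fix an integer $m>s$. Since $\Lambda$ is compact and its members are atomless, there is $r>0$ such that every ball of radius $r$ has mass at most $\kappa^m/m^2$ under every member. So (3) implies that the $r$-separated $m$-tuples in the displayed set have $\lambda'^{\otimes m}$-measure at least $\kappa^m/2$.

On the compact set of $r$-separated tuples, the covariance matrix of $\langle v',f^*\rangle$ is uniformly positive definite. Each such tuple thus lies in the displayed set with probability $O(\delta^m)$. By Markov's inequality and a union bound, our event has probability $O(\delta^{m-s})$. Letting $\delta\to0$ proves (2). The same proof applies to $g^*$.

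For (b), apply (2) to the single conditional law of $X$ given $Y=y$, and use Fubini's theorem. This is legitimate because the set of $(f,\lambda)$ with $\max_{|v|=1}\lambda(\langle v,f\rangle=0)\ge\kappa$ is closed.

For (c), compactness and (2) give $\sup_{\lambda,v}\lambda(|\langle v,f^*\rangle|\le\delta)\to0$ as $\delta\to0$. Choose $\delta$ to make this at most $1/(2C_\mu)$. Then $\mathbb E[f^*f^{*\top}\mid Y]\succeq(\delta^2/2)I$. The other bound is symmetric. ∎

## S2 Linear relations along slates

Let $E$ be an event and $c$ a random vector, both determined by $\omega$. We say that $c$ is *$j$-spread on $E$* if, for every measurable $w$,

$$\mathbb P\big(E,\ w(Y_j)\ne0,\ \langle c,w(Y_j)\rangle=0\big)=0.$$

This property passes to subevents, and is trivial in dimension zero. By Fubini's theorem, $w(Y_j)$ may be replaced by any vector on an extended probability space whose conditional law given $\omega$ depends only on $Y_j$.

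We use stable convergence (Aldous and Eagleson, 1978) in the following form. If $Z_n$ is tight in a Polish space, then along a subsequence $(\omega,Z_n)$ converges in law to some $(\omega,Z)$. Since the law of $\omega$ is fixed, Lusin's theorem allows us to adjoin any functions of $\omega$ that converge in probability. If $Z$ is a function of $\omega$, then $Z_n\to Z$ in probability. We need two further facts.

**(F1)** *If $Z_{n,j}$ is a function of $Y_j$ for each $j$, then the stable limits $Z_j$ are pairwise independent given $\omega$, and the conditional law of $Z_j$ depends only on $Y_j$.*

Indeed, for bounded continuous $h$, the weak $L^2$ limit of $h(Z_{n,j})$ is a function $\bar h(Y_j)$. For $l\ne j$, compactness of $K$ gives

$$\mathbb E[\phi\,h(Z_{n,j})h'(Z_{n,l})]\to\mathbb E[\phi\,\bar h(Y_j)\bar h'(Y_l)]$$

when $\phi=\phi_1(Y_j)\phi_2(Y_l)$ with bounded factors. By density and conditioning on $(Y_j,Y_l)$, this extends to every bounded $\phi(\omega)$.

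**(F2)** *Pairwise independent real variables $U_0,\dots,U_m$ with sum zero are constant.*

Choose $t$ with $\sum_l\mathbb P(|U_l|>t/m)<1$. If $|U_j|>t$, then $|U_l|>t/m$ for some $l\ne j$. Hence

$$\mathbb P(|U_j|>t)\le\mathbb P(|U_j|>t)\sum_{l\ne j}\mathbb P(|U_l|>t/m).$$

So all the variables are bounded, and their variances sum to zero.

Now fix an event $E$ of positive probability and vectors $c_j\in\mathbb R^{q_j}$, $0\le j\le p$, with $c_j$ being $j$-spread on $E$. Put $\gamma=\mathbb P(E)/(2p+2)$. There are sets $B_j\subset\mathcal Y$ such that $E_0=E\cap\bigcap_j\{Y_j\in B_j\}$ satisfies

$$\mathbb P(E_0)>0,\qquad\mathbb P(E_0\mid Y_j=y)\ge\gamma\quad\text{for almost every }y\in B_j.\tag{4}$$

To construct them, start from $B_j=\mathcal Y$. Cycle through the indices, deleting from $B_j$ the points where the current event has conditional probability below $\gamma$. The total loss of probability is at most $(p+1)\gamma$, and the decreasing limit satisfies (4). If $\mathbb P(E)=1$, nothing is deleted.

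Consider tuples $b=(b_0,\dots,b_p)$ of measurable maps $b_j:\mathcal Y\to\mathbb R^{q_j}$ vanishing outside $B_j$. Write $|b|=\max_j|b_j|$ and define

$$\rho(b)=\inf\{t\ge0:\mu_i(|b|>t)\le\kappa\},\qquad \mathcal N=\Big\{b:\sum_j\langle c_j,b_j(Y_j)\rangle=0\text{ on }E_0\Big\}.$$

The quantile $\rho$ is finite and absolutely homogeneous. We will not use a triangle inequality for it.

Call a sequence $b^n$ *admissible* if $\rho(b^n)\le1$ and

$$e_n=1_{E_0}\sum_j\langle c_j^n,b_j^n(Y_j)\rangle$$

is tight for some $c_j^n\to c_j$ in probability. Call it *vanishing* if, in addition, $e_n\to0$ in probability.

**Lemma 2.** *For sufficiently small $\kappa>0$, the following hold.*

*(a) Every admissible sequence is tight.*

*(b) Every vanishing sequence has a subsequence converging in probability to an element of $\mathcal N$.*

*(c) There are $\epsilon\in(0,1)$ and positive integers $m$ and $n_0<\epsilon^{-m}$ such that no $n_0+1$ vanishing sequences satisfy $\rho(b^n-\tilde b^n)>\epsilon$ pairwise for all large $n$.*

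*Proof.* (a) Compactify $\mathbb R^{q_j}$ by a sphere of directions at infinity. Let $(Z_j)$ be any subsequential stable limit of $(b_j^n(Y_j))$, and put $\alpha_j(Y_j)=\mathbb P(|Z_j|=\infty\mid\omega)$. We must show that $\alpha_j=0$. We know that $\alpha_j$ vanishes outside $B_j$, and that $\int\alpha_jd\mu_i\le\kappa$ because $\rho(b^n)\le1$.

On $E_0$, the direction of an infinite $Z_j$ is not orthogonal to $c_j$, by (F1) and spreadness. As $e_n$ is tight, it is impossible on $E_0$ that exactly one $Z_j$ is infinite. Pairwise independence then gives

$$\alpha_j(Y_j)\le\alpha_j(Y_j)\sum_{l\ne j}\alpha_l(Y_l)\quad\text{on }E_0.\tag{5}$$

Let $I_j=\{\alpha_j\ge1/p\}$ and $I=\bigcup_jI_j$, so that $\mu_i(I)\le p(p+1)\kappa$. By (5), on $E_0$ the inequality $\alpha_j(Y_j)>0$ forces $Y_l\in I$ for some $l\ne j$. With (4), this yields

$$\gamma\mu_i(I)\le\sum_j\mathbb P(E_0,\ Y_j\in I_j)\le p(p+1)\,\mathbb P(Y_0\in I,\ Y_1\in I).$$

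For $\kappa$ small in terms of $\gamma$, $p$ and $K$, (1) forces $\mu_i(I)=0$. Hence $\alpha_j(Y_j)=0$ on $E_0$, and $\alpha_j=0$ by (4).

(b) The stable limits are now finite and satisfy $\sum_j\langle c_j,Z_j\rangle=0$ on $E_0$. By (F1) and (F2), each summand is conditionally constant there. For a conditionally independent copy $Z_j'$, we thus have $\langle c_j,Z_j-Z_j'\rangle=0$ on $E_0$. Spreadness gives $Z_j=Z_j'$ on $E_0$. By (F1) and (4), $Z_j$ is a function of $Y_j$. The convergence is therefore in probability, and the limit lies in $\mathcal N$.

(c) The set $\{\rho\le1\}$ is closed under convergence in probability. By (b), its intersection with $\mathcal N$ is a compact neighborhood of zero in the Hausdorff topological vector space $\mathcal N$. By Riesz's theorem, $\mathcal N$ has finite dimension $k$ and its topology is given by a norm.

Along a common subsequence, the given sequences converge to points of this compact set. If $\rho(b^n-\tilde b^n)>\epsilon$ for large $n$, the limits satisfy $\mu_i(|b-\tilde b|\ge\epsilon)\ge\kappa$. Their norm distance is then at least $c\epsilon$, with $c>0$ independent of $\epsilon$. There are at most $(C/\epsilon)^k$ such points. Take $m=k+1$ and $\epsilon$ small. ∎

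## S3 A Sard-type lemma

Let $\Theta$ be a Polish space. Suppose that each $\theta\in\Theta$ carries continuous towers $(f_\theta,g_\theta)$, an event $E_\theta$, and measurable maps $v_{\theta j}:\mathcal Y\to\mathbb R^{q_j}$ for $0\le j\le p$. The towers depend continuously on $\theta$ in sup norm, and the event depends continuously on $\theta$ in the metric $\mathbb P(E\triangle E')$.

Single out one of the $2p$ tower coordinates and call it $\xi_\theta$. Put $W_j=X$ if it is a user coordinate, and $W_j=Y_j$ if it is an item coordinate. Suppose that whenever the towers of $\theta$ and $\theta'$ agree in all other coordinates,

$$\sum_j\big\langle c_j^{\theta\theta'},(v_{\theta j}-v_{\theta'j})(Y_j)\big\rangle=\sum_j\chi_j^{\theta\theta'}\,(\xi_\theta-\xi_{\theta'})(W_j)\quad\text{on }E_\theta\cap E_{\theta'}.\tag{6}$$

Here the coefficients are functions of $\omega$ that are continuous in probability on $\Theta\times\Theta$.

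Call $\theta$ *exceptional* if $\mathbb P(E_\theta)>0$, each $c_j^{\theta\theta}$ is $j$-spread on $E_\theta$, and:

- in the user case, $\sum_j\chi_j^{\theta\theta}\ne0$ on $E_\theta$;
- in the item case, $\mathbb P(E_\theta)=1$ and no measurable $w$ satisfies $\chi_0^{\theta\theta}=\langle c_0^{\theta\theta},w(Y_0)\rangle$.

**Lemma 3.** *For almost every model, no exceptional $\theta$ has towers $(f^*,g^*)$.*

*Proof.* Fix the Gaussian law and an exceptional point $\theta^\circ$. Let $U_n$ be the open ball of radius $1/n$ about it. We show that, for some $n$, the towers of the points of $U_n$ form a null set. Countably many such balls cover all exceptional points, so this suffices.

Write $c_j,\chi_j$ for the coefficients at $(\theta^\circ,\theta^\circ)$. Apply Section S2 to $E_{\theta^\circ}$ and these $c_j$, obtaining $E_0,B_j,\rho,\epsilon,m,n_0$. From now on each $v_{\theta j}$ is multiplied by $1_{B_j}$, which does not affect (6) on $E_0$.

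*Step 1: oscillating directions.* In the user case there are maps $\sigma_n:\mathcal X\to\{\pm1\}^m$ such that

$$\mathbb E[\phi(\omega)\,h(\sigma_n(X))\mid Y_j]\to0\quad\text{in }L^2\tag{7}$$

for every $j$, every bounded $\phi$, and every $h$ of mean zero under the uniform law on $\{\pm1\}^m$.

To see this, give $\sigma_n$ independent uniform values on the dyadic cells $Q$ of side $2^{-n}$. The expected squared norm in (7) is at most a constant times $\mathbb E\sum_Q\mathbb P(X\in Q\mid Y_j)^2$, which tends to zero by non-atomicity. Along a subsequence, some realization works for a countable $L^2$-dense set of $\phi$, and hence for all $\phi$.

In the item case, the same construction without conditioning gives $\sigma_n:\mathcal Y\to\{\pm1\}^m$ with $h(\sigma_n)\to0$ weakly in $L^2(\mu_i)$.

The Cameron–Martin space $H$ of the chosen coordinate is dense in the continuous functions, by full support (Bogachev, 1998). Choose $\psi_n\in H^m$ with $\psi_n-\sigma_n\to0$ in $L^2$ of the relevant marginal. The Gram matrices tend to the identity, so we may assume that the components of $\psi_n$ are linearly independent.

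Say that $\theta,\theta'\in U_n$ are in the same *slice* if their other tower coordinates agree and $\xi_\theta-\xi_{\theta'}=\langle s,\psi_n\rangle$ for some $s\in\mathbb R^m$. For such points put

$$D_n(\theta,\theta')=\max\{|s|,\ \rho(v_\theta-v_{\theta'})\}.$$

*Step 2: these directions cannot be followed.* Suppose that $\theta_n,\theta_n'\in U_n$ are in the same slice and $D_n(\theta_n,\theta_n')\le r_n$, where $r_n>0$. Write

$$\xi_{\theta_n}-\xi_{\theta_n'}=r_n\langle s_n,\psi_n\rangle,\qquad b^n=(v_{\theta_n}-v_{\theta_n'})/r_n.$$

We claim that $s_n\to0$ and that $b^n$ is vanishing.

Equation (6) holds on all of $E_0$ except an event of probability tending to zero. After division by $r_n$, its right side is tight. So $b^n$ is admissible, and is tight by Lemma 2(a). Let $s$ be a limit point of $s_n$. Along a corresponding subsequence, take joint stable limits $Z_j$ of $b_j^n(Y_j)$ and $\Sigma_j$ of $\sigma_n(W_j)$. Then

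$$\sum_j\langle c_j,Z_j\rangle=\sum_j\chi_j\langle s,\Sigma_j\rangle\quad\text{on }E_0.\tag{8}$$

In the user case all $\Sigma_j$ equal one variable $\Sigma$. By (7), given $\omega$ it is uniform and independent of each $Z_j$. By (F1) and (F2), $(\sum_j\chi_j)\langle s,\Sigma\rangle$ is conditionally constant on $E_0$. Hence $s=0$.

In the item case $E_0$ has probability one. Given $\omega$, the pairs $(Z_j,\Sigma_j)$ are pairwise independent and $\Sigma_0$ is uniform. By (8) and (F2), $\langle c_0,Z_0\rangle-\chi_0\langle s,\Sigma_0\rangle$ is a function of $\omega$. If $s\ne0$, choose sign vectors with $\langle s,\sigma-\sigma'\rangle\ne0$. Draw $Z$ and $Z'$ from the conditional laws of $Z_0$ given $(Y_0,\Sigma_0=\sigma)$ and $(Y_0,\Sigma_0=\sigma')$, using randomness independent of $\omega$. By (F1),

$$\chi_0=\langle c_0,Z-Z'\rangle/\langle s,\sigma-\sigma'\rangle.$$

Fixing the extra randomness by Fubini's theorem gives $\chi_0=\langle c_0,w(Y_0)\rangle$, which is excluded. So again $s=0$.

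Thus $s_n\to0$, and (6) shows that $b^n$ is vanishing.

*Step 3: covering.* For some $n$, no $D_n$-ball of any radius $r>0$ in a slice of $U_n$ contains $n_0+1$ points at mutual distances greater than $\epsilon r$. Otherwise, choose such a configuration for every $n$, and apply Step 2 to each point and the center. All the normalized $s$-coordinates tend to zero, so the separation must eventually come from $\rho$. This contradicts Lemma 2(c).

Fix such an $n$. A maximal separated subset shows that each ball of radius $r$ is covered by $n_0$ balls of radius $\epsilon r$ centered in the same slice. After $t$ iterations, its $s$-coordinates are covered by $n_0^t$ Euclidean balls of radius $\epsilon^tr$. Their total volume is $O((n_0\epsilon^m)^t)$, which tends to zero. Each slice is a countable union of $D_n$-balls, so its $s$-coordinates form a Lebesgue null set.

The set $\{(f_\theta,g_\theta):\theta\in U_n\}$ is analytic, hence universally measurable. Since $\psi_n\in H^m$, the chosen Gaussian coordinate can be written as $\langle G,\psi_n\rangle+\xi'$, where $G$ has a density on $\mathbb R^m$ and is independent of $\xi'$ and the other coordinates. Fubini's theorem shows that the set is null. ∎

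## S4 Proof of Theorem 1

For continuous $g$, put $\Delta_j(g)=(-1)^j\det(g(Y_l))_{l\ne j}$, so that $\sum_j\Delta_j(g)g(Y_j)=0$. Write $\Delta_j=\Delta_j(g^*)$. By Lemma 1(a), all $\Delta_j$ are nonzero, and $(\Delta_j)_j$ spans the linear relations among the $g^*(Y_j)$.

We apply Lemma 3 finitely many times. Each space $\Theta$ below is a closed subset of a product of spaces of continuous functions, events, and measurable maps under convergence in probability. It is therefore Polish. Primes denote the components of $\theta'$.

*Step 1. For almost every model, every measurable real function $b$ with $\sum_j\Delta_jb(Y_j)=0$ is a linear combination of the coordinates of $g^*$.*

The hypothesis says that $b(Y_j)=\langle t,g^*(Y_j)\rangle$ for all $j$, for a unique random vector $t=t(\omega)$. Let $\Theta$ consist of all $(f,g,b,t)$ with $b(Y_j)=\langle t,g(Y_j)\rangle$ for all $j$, and let $E_\theta$ be the whole space. Single out $g_k$. For two points whose towers differ only there,

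$$(b-b')(Y_j)=\langle t-t',g(Y_j)\rangle+t_k'\,(g_k-g_k')(Y_j).$$

Multiplying by $\Delta_j(g)$ and summing gives (6), with $v_{\theta j}=b$, $c_j=\Delta_j(g)$ and $\chi_j=\Delta_j(g)t_k'$.

At the true towers, the nonzero scalar $\Delta_j$ is $j$-spread. Lemma 3 therefore gives $t_k=w(Y_0)$ for some $w$. By uniqueness, $t$ is invariant under permutations of the items, so also $t_k=w(Y_1)$. Assumption A makes $t_k$ constant. This holds for every $k$.

*Step 2. For almost every model, every measurable $b:\mathcal Y\to\mathbb R^p$ with $\sum_j\Delta_j\langle f^*(X),b(Y_j)\rangle=0$ has the form $Ag^*$.*

Let $\Theta$ consist of all $(f,g,E,b)$ with $\sum_j\Delta_j(g)\langle f(X),b(Y_j)\rangle=0$ on $E$. Single out $f_k$. Subtracting two such equations gives (6), with

$$v_{\theta j}=b,\qquad c_j=\Delta_j(g)f(X),\qquad\chi_j=-\Delta_j(g)b_k'(Y_j).$$

At the true towers, $c_j$ is $j$-spread by Lemma 1(b). If the event $E=\{\sum_j\Delta_jb_k(Y_j)\ne0\}$ had positive probability, it would give an exceptional point. So it is null for each $k$, and Step 1 applies.

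Part (b) of the theorem follows. Its hypothesis implies that of Step 2, so $b=Ag^*$. Then $\langle(a+A^\top f^*)(X),g^*(Y_j)\rangle=0$ for every $j$, which gives $a=-A^\top f^*$.

*Step 3. For almost every model, the following holds.* Let $u(\omega)\in\mathbb R^p$, let $E$ be an event, and let $I_0,\dots,I_p\subset\{1,\dots,p\}$ be such that the subvector $u_{I_j}$ is $j$-spread on $E$. Let $v_j:\mathcal Y\to\mathbb R^p$ be measurable, with its coordinates outside $I_j$ equal to a constant vector $r_j$ of zeros and ones. Then

$$R^*(X,Y_j)=\langle u,v_j(Y_j)\rangle\text{ on }E\text{ for all }j\quad\Longrightarrow\quad\sum_j\Delta_jv_j(Y_j)=0\text{ on }E.\tag{9}$$

To prove this, fix the $I_j$, the $r_j$, a nonempty $J\subset\{0,\dots,p\}$, and a coordinate $f_k$. There are finitely many choices. Let $\Theta$ consist of all $(f,g,E,u,\tau,v)$, with $v_j$ of the prescribed form and $\tau(\omega)\in\mathbb R^J$, such that on $E$

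$$\langle f(X),g(Y_j)\rangle=\langle u,v_j(Y_j)\rangle\quad(j\in J),\qquad\sum_{j\in J}\tau_jv_j(Y_j)=0.$$

For two points whose towers differ only in $f_k$, on $E\cap E'$ we have

$$(f_k-f_k')(X)\,g_k(Y_j)=\langle u-u',v_j(Y_j)\rangle+\langle u',(v_j-v_j')(Y_j)\rangle.$$

Multiply by $\tau_j$ and sum over $J$. This gives (6) with $v_{\theta j}=(v_j)_{I_j}$, $c_j=\tau_ju'_{I_j}$ and $\chi_j=\tau_jg_k(Y_j)$ for $j\in J$. For $j\notin J$, take $q_j=0$ and $\chi_j=0$.

Now assume the left side of (9). The $p+1$ vectors $v_j(Y_j)\in\mathbb R^p$ satisfy a nonzero linear relation $\tau$, which can be chosen measurably. Split $E$ according to the support $J$ of $\tau$. If $\sum_j\tau_jg_k^*(Y_j)\ne0$ with positive probability on some part, restricting to that event gives an exceptional point. Hence $\sum_j\tau_jg^*(Y_j)=0$ on $E$. So $\tau$ is a nonzero multiple of $(\Delta_j)_j$, which proves (9).

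*Step 4. Proof of part (a).* Let $\langle f,g\rangle=R^*$ $\mu$-almost everywhere, and put $u=f(X)$. Suppose that $\sum_j\Delta_jg(Y_j)\ne0$ on an event $E$ of positive probability.

Start from $I_j=\{1,\dots,p\}$. If $u_{I_j}$ is not $j$-spread on $E$, then on a subevent of positive probability one of its coordinates is a linear combination of the others, with coefficients depending on $Y_j$. Pass to that subevent and remove the coordinate from $I_j$. After finitely many steps, each $u_{I_j}$ is $j$-spread on $E$, and $u_{I_j^c}=A_j(Y_j)u_{I_j}$ on $E$ for some measurable matrices $A_j$.

For any zero–one vectors $r_j$, define

$$(v_j)_{I_j^c}=r_j,\qquad(v_j)_{I_j}=g_{I_j}+A_j^\top(g_{I_j^c}-r_j).$$

Then $\langle u,v_j(Y_j)\rangle=\langle u,g(Y_j)\rangle=R^*(X,Y_j)$ on $E$. By (9), $\sum_j\Delta_jv_j(Y_j)=0$ on $E$ for every choice of the $r_j$. If some $I_j^c$ were nonempty, changing $r_j$ alone would contradict $\Delta_j\ne0$. Thus all $v_j$ equal $g$, which contradicts the choice of $E$.

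Therefore $\sum_j\Delta_jg(Y_j)=0$, and Step 1 gives $g=Ag^*$. The vector $(A^\top f-f^*)(X)$ is orthogonal to every $g^*(Y_j)$, so it is zero. By Lemma 1(b), $f^*$ is not confined to a hyperplane. Hence $A$ is invertible. ∎

## S5 Proof of Theorem 2

Compactness of $T$ gives the following property of weak convergence in the marginal $L^2$ spaces:

$$\phi_n\rightharpoonup\phi,\quad\psi_n\rightharpoonup\psi\quad\Longrightarrow\quad\mathbb E[\phi_n(X)\psi_n(Y)]\to\mathbb E[\phi(X)\psi(Y)].\tag{10}$$

Fix a model satisfying Lemma 1 and Theorem 1. If the result fails, there are towers $(f_n^*,g_n^*)\to(f^*,g^*)$ uniformly and predictors $R_n=\langle f_n,g_n\rangle\in\mathcal R_M$ such that, with $R_n^*=\langle f_n^*,g_n^*\rangle$,

$$\|R_n-R_n^*\|_\Pi>n\|R_n-R_n^*\|_{L^2(\mu)}.\tag{11}$$

The left side is bounded, so $R_n\to R^*$ in $L^2(\mu)$.

*Convergence of the towers.* Along a subsequence, $f_n\rightharpoonup f$ and $g_n\rightharpoonup g$. By (10), $\langle f,g\rangle$ and $R^*$ have the same $\mu$-integral over every measurable rectangle, so they agree $\mu$-almost everywhere. By Theorem 1(a), a fixed change of basis makes $(f,g)=(f^*,g^*)$.

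Let $G=\mathbb E[g^*g^{*\top}\mid X]$. In the identity

$$\mathbb E[R_n(X,Y)g^*(Y)\mid X]=\mathbb E[g^*g_n^\top\mid X]\,f_n(X),$$

the left side tends to $Gf^*$ in $L^2$. The matrix on the right tends to $G$ in $L^2$, because $T$ is compact. Since $f_n$ is uniformly bounded and $G\succeq cI$, we obtain $f_n\to f^*$ in $L^2$. Symmetrically, $g_n\to g^*$ in $L^2$.

*Linearization.* Change the basis of $(f_n,g_n)$ by

$$A_n=\mathbb E[g_n^*g^{*\top}]\,\mathbb E[g_ng^{*\top}]^{-1}\to I.$$

Then $a_n=f_n-f_n^*$ and $b_n=g_n-g_n^*$ are uniformly bounded, and

$$\mathbb E[b_ng^{*\top}]=0,\qquad t_n^2:=\mathbb E|a_n|^2+\mathbb E|b_n|^2\to0.$$

Since $|R_n-R_n^*|(x,y)\le C'(|a_n(x)|+|b_n(y)|)$, we have $\|R_n-R_n^*\|_\Pi=O(t_n)$. By (11), $t_n>0$ and $\|R_n-R_n^*\|_{L^2(\mu)}=o(t_n)$. Expand

$$R_n-R_n^*=\langle a_n,g_n^*\rangle+\langle f_n^*,b_n\rangle+\langle a_n,b_n\rangle.$$

The functions $|a_n|^2/t_n$ and $|b_n|^2/t_n$ are bounded in $L^2$ and tend to zero in $L^1$, so they tend to zero weakly. By (10), $\mathbb E[|a_n(X)|^2|b_n(Y)|^2]=o(t_n^2)$. Using also the uniform convergence of $(f_n^*,g_n^*)$, we get

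$$\|\langle a_n,g^*\rangle+\langle f^*,b_n\rangle\|_{L^2(\mu)}=o(t_n).\tag{12}$$

Every weak limit point $(a,b)$ of $(a_n,b_n)/t_n$ therefore satisfies the hypothesis of Theorem 1(b). So $b=Ag^*$ and $a=-A^\top f^*$, and $\mathbb E[bg^{*\top}]=0$ forces $A=0$. Thus $(a_n,b_n)/t_n\rightharpoonup0$, and (10) gives

$$\mathbb E\big[\langle a_n,g^*\rangle\langle f^*,b_n\rangle\big]=\sum_{k,l}\mathbb E\big[(a_{n,k}f_l^*)(X)\,(g_k^*b_{n,l})(Y)\big]=o(t_n^2).$$

By Lemma 1(c), the square of the left side of (12) is at least $ct_n^2-o(t_n^2)$. This is a contradiction. ∎

## S6 Proof of Theorem 3

Fix a model satisfying Lemma 1 and the conclusions of Section S4. Suppose that the result fails. Then there are predictors $R_n=\langle f_n,g_n\rangle$ with towers in $\mathcal C$ such that, with $\delta_n=\|R_n-R^*\|_{L^2(\mu)}$,

$$\sup_{\nu\in\Pi}\nu(|R_n-R^*|>n\delta_n)>\eta.\tag{13}$$

Boundedness gives $\delta_n\to0$, and Theorem 1(a) gives $\delta_n>0$. By compactness of $\mathcal C$ and Theorem 1(a), after passing to a subsequence and making a fixed change of basis, $f_n\to f^*$ $\mu_u$-almost everywhere.

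Apply Section S2 with $E$ the whole space and $c_j=\Delta_jf^*(X)$. We identify a map $b$ with the tuple $(b,\dots,b)$. Put

$$t_n=\delta_n+\inf_A\rho(g_n-Ag^*),$$

and choose $b_n=g_n-A_ng^*$ with $\rho(b_n)\le t_n$. Since $\sum_j\Delta_jg^*(Y_j)=0$,

$$\sum_j\langle\Delta_jf_n(X),b_n(Y_j)\rangle=\sum_j\Delta_j(R_n-R^*)(X,Y_j)=O_p(\delta_n).$$

Hence $b_n/t_n$ is admissible.

Suppose that $t_n/\delta_n\to\infty$ along a subsequence. Then $b_n/t_n$ is vanishing along it. By Lemma 2(b) and Step 2 of Section S4, a further subsequence converges in probability to some $Ag^*$. So $\rho(b_n-t_nAg^*)=o(t_n)$. But this quantile is at least $t_n-\delta_n$ by the definition of $t_n$, a contradiction.

Thus $t_n=O(\delta_n)$, and Lemma 2(a) gives $b_n=O_p(\delta_n)$ under $\mu_i$. With $a_n=A_n^\top f_n-f^*$, we have everywhere

$$(R_n-R^*)(x,y)=\langle a_n(x),g^*(y)\rangle+\langle f_n(x),b_n(y)\rangle.\tag{14}$$

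Evaluate (14) at $(X,Y_j)$ for $j=1,\dots,p$, and invert the matrix $(g^*(Y_j))_{j=1}^p$. This gives $a_n=O_p(\delta_n)$ under $\mu_u$. The right side of (14) is bounded in absolute value by $C'(|a_n(x)|+|b_n(y)|)$. It is therefore $O_p(\delta_n)$ uniformly over $\nu\in\Pi$, contrary to (13). ∎

## S7 Proof of Theorem 4

Cover a marginal support by $O(h^{-d})$ cubes of side $h$, where $h$ is a small multiple of $\epsilon_N^{1/\beta}$. At one point of each cube, round the derivatives of order less than $\beta$ to a grid whose mesh is a small multiple of $\epsilon_N$. By Taylor's theorem, two members of $\mathcal H(\beta,M)$ with the same rounded values differ by at most $\epsilon_N$ on the support. The logarithm of the total number of candidate predictors is therefore

$$O(\epsilon_N^{-d/\beta}\log N)=O(N\epsilon_N^2).$$

For bounded responses and a finite, uniformly bounded class $\mathcal Q$, the least squares estimator has expected squared $L^2(\mu)$ error at most

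$$2\min_{R\in\mathcal Q}\|R-R^*\|_{L^2(\mu)}^2+C(1+\log|\mathcal Q|)/N,$$

where $C$ depends only on the bounds (Györfi et al., 2002, Theorem 7.1). Hence

$$\mathbb E\|\hat R_p-R^*\|_{L^2(\mu)}^2=O(\epsilon_N^2).\tag{15}$$

By Hoeffding's inequality and a union bound, with probability at least $1-1/N$ all candidates satisfy

$$\big|L_N(R)-\mathbb E\varepsilon^2-\|R-R^*\|_{L^2(\mu)}^2\big|\le C\epsilon_N=o(1/\log N).$$

Candidates of dimension $q<p$ are bounded away from $R^*$ in $L^2(\mu)$. Otherwise, compactness of the Hölder ball and padding with zeros would contradict the invertibility in Theorem 1(a). Some candidate of dimension $p$ is within $O(\epsilon_N)$ of $R^*$. Dimensions above $p$ pay an extra penalty of at least $1/\log N$. Therefore $\mathbb P(\hat q\ne p)\le1/N$ for large $N$.

Part (a) now follows from (15), Theorem 2 and boundedness of the candidates. Part (b) follows from (15) and Theorem 3, with $\mathcal C$ the product of the Hölder balls.

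For (c), let $\nu\in\Pi_L$ have item marginal $\nu_i$. Then

$$\nu/L+\mu_u\otimes(\mu_i-\nu_i/L)\in\Pi,$$

so $|\int(\hat R-R^*)\,d\nu|\le\sqrt L\,\|\hat R-R^*\|_\Pi$. The maxima in (c) exist because $\Pi_L$ is weakly compact and the predictors are continuous. The value lost by $\hat\nu$ is thus at most $2\sqrt L\,\|\hat R-R^*\|_\Pi$. Taking expectations and applying (a) completes the proof. ∎
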